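# On the Stability of Second-Order 1-bit Sigma-Delta Quantization in Two Dimensions beyond the $\ell^1$ Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

The greedy 1-bit Sigma-Delta ($\Sigma\Delta$) scheme with the sparse second-order filter
$$h^{(k)}=\Big(\tfrac{k+1}{k},0,\dots,0,-\tfrac1k\Big)$$
is stable at amplitude $\mu$ when $k\ge 2/(1-\mu)$, by the classical $\ell^1$ criterion. Joy, Krahmer and Lupoli showed that in one dimension, $k$ of order $(1-\mu)^{-1/2}$ suffices for constant inputs and for sufficiently oversampled bandlimited inputs. We ask whether this gain survives when the error is diffused in several directions, as in digital halftoning. We work on a half-plane whose boundary is transversal to these directions.

For a weighted average of copies of $h^{(k)}$ along at least two independent directions, it does not. For every choice of weights there is a $c>0$ such that, whenever $k\le c/(1-\mu)$, the constant input $\mu$ and suitable initial states in $[-1,1]$ produce exponential growth. Thus the $\ell^1$ criterion is sharp up to a constant factor, even for constant images.

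The outcome is reversed if one substitutes the first-order diffusion operator for the shift in $h^{(k)}$. The resulting second-order scheme is stable for every $k\ge1$, every $\mu<1$ and in every dimension, provided that the input varies slowly. For fixed $k$ and bandlimited inputs, oversampling of order $(1-\mu)^{-3/2}$ suffices.

## 1 Introduction

Digital halftoning represents a gray-scale image by black and white pixels. In error diffusion [3], the pixels are rounded one at a time, and each rounding error is passed on to neighbors that have not yet been processed. This is a two-dimensional form of $\Sigma\Delta$ quantization [4]. Its accuracy guarantees rest on stability, that is, on a uniform bound for the internal state.

Classical error diffusion uses positive weights. It is stable over the whole gray range [7], but it is only of first order. Krahmer and Veselovska [5] obtained second-order schemes by averaging Güntürk's sparse filters [2] over several directions. Their stability guarantee is the $\ell^1$ criterion, under which the filters must become long as the image approaches pure black or white.

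In one dimension this criterion is far from sharp for smooth inputs. Joy, Krahmer and Lupoli [1] followed the trajectories on which the state leaves $[-1,1]$ and showed that they lie below a parabola. This reduces the required length from order $(1-\mu)^{-1}$ to order $(1-\mu)^{-1/2}$. They name two-dimensional halftoning as an expected application. A related suggestion, for a single scanning path, appears in [6, Remark 4.3].

We show that the outcome depends on how the filter is carried over to the plane. On the line, a trajectory turns around because the negative tap eventually reads the trajectory's own large values. In the plane, the positive taps transport a trajectory along their mean direction, while the negative taps of an averaged filter look sideways. A striped trajectory can therefore grow exponentially. We prove that the quantizer can fail to stop this growth unless the filter has length of order $(1-\mu)^{-1}$. We then place the negative taps where the diffusion actually carries the error. For slowly varying images, this removes the length requirement altogether. To our knowledge, neither statement has been proved before.

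Several earlier ideas enter the proofs. Growing periodic modes of error diffusion kernels are discussed, for example, in [8]. Such modes do not decide stability here, since they are also present when the $\ell^1$ criterion holds. To control the quantizer, we adapt the use of multipliers and noncausal inverses from the theory of nonlinear feedback [13, 14, 15]. The positive result builds on the parabolic bounds for one-dimensional second-order modulators in [9, 10, 11]. It also uses the principle that averaging preserves convex invariant regions, which is familiar from first-order error diffusion [7] and from parabolic systems [12].

Section 2 defines the schemes and states the results. Section 3 proves the instability theorems, and Section 4 proves the stability theorem. Section 5 lists what remains open.

## 2 Background and Main Results

### 2.1 Sigma-Delta quantization on a lattice

Fix a surjective linear map $\ell:\mathbb Z^d\to\mathbb Z$, which plays the role of time, and put $\Omega=\{n:\ell(n)\ge0\}$. A *filter* is an operator $(Hv)_n=\sum_u h_uv_{n-u}$, where $h$ is real and has finite support in $\{\ell\ge1\}$. Given an input $y:\Omega\to[-1,1]$ and initial states $v_n$ for $n\notin\Omega$, the greedy scheme is
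$$q_n=\operatorname{sign}\big((Hv)_n+y_n\big),\qquad v_n=(Hv)_n+y_n-q_n\qquad(n\in\Omega),\tag{2.1}$$
with $\operatorname{sign}(0)=1$.

**Definition 2.1.** The scheme is *stable* for a class of inputs if $v$ is bounded uniformly over this class and over all initial states in $[-1,1]$. A solution *explodes* if
$$\limsup_{t\to\infty}\ \frac1t\log\sup_{\ell(n)=t}|v_n|>0 .$$

The $\ell^1$ criterion says that $\|h\|_1+\|y\|_\infty\le2$ implies stability, with $\|v\|_\infty\le1$. Indeed, the argument of the sign function then stays in $[-2,2]$ by induction.

A filter is of *second order* if $\sum_u h_u=1$ and $\sum_u h_uu=0$. Its *moment matrix* $\Sigma=-\sum_u h_uuu^{\mathsf T}$ gives the leading term of the noise transfer function at low frequencies.

For $d=1$ and the filter $h^{(k)}$ of length $k+1$, with $k\ge3$, stability is proved in [1] at amplitudes below $1-e^2/(k+1)^2$. That result covers constant inputs and sufficiently oversampled bandlimited inputs.

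### 2.2 Two extensions of the minimally supported filter

Fix a finite set $E\subset\{\ell\ge1\}$ and weights $w_e>0$ with sum $1$. The first-order diffusion operator is
$$(\Pi v)_n=\sum_{e\in E}w_ev_{n-e}.$$
For example, the Floyd–Steinberg kernel has the directions $(0,1),(1,-1),(1,0),(1,1)$ with weights $\frac7{16},\frac3{16},\frac5{16},\frac1{16}$. For it one may take $\ell(n)=2n_1+n_2$.

**Definition 2.2.** For $k\ge1$, the *directional* and the *composed* filter are
$$(H_k^{\rm dir}v)_n=\sum_{e\in E}w_e\Big(\frac{k+1}{k}v_{n-e}-\frac1kv_{n-(k+1)e}\Big),\qquad H_k^{\rm com}=\frac{k+1}{k}\Pi-\frac1k\Pi^{k+1}.$$

The directional filter is the weighted filter of [5], with the same length in each direction. Both filters reduce to $h^{(k)}$ when there is only one direction. Both are of second order and have $\ell^1$ norm at most $1+2/k$, so both are stable when $\|y\|_\infty\le1-2/k$. With $\bar e=\sum_e w_ee$, their moment matrices are
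$$\Sigma^{\rm dir}=(k+1)\sum_e w_e\,ee^{\mathsf T},\qquad \Sigma^{\rm com}=(k+1)\,\bar e\bar e^{\mathsf T}.\tag{2.2}$$

Our first result shows that the directional filter admits no square-root law.

**Theorem 2.3 (Directional filters).** *Suppose that $E$ contains two linearly independent vectors. There is a $c=c(E,w,\ell)>0$ with the following property. For every $k\ge1$, every $\delta\in(0,1]$ and every constant input*
$$1-\frac{c\,\delta^2}{k}\le y\le1,$$
*there are initial states in $[-\delta,\delta]$ for which the solution of (2.1) with $H=H_k^{\rm dir}$ explodes.*

Taking $\delta=1$, we see that the least $k$ giving stability for all constant inputs in $[-\mu,\mu]$ satisfies
$$\frac{c}{1-\mu}<k\le\Big\lceil\frac{2}{1-\mu}\Big\rceil .$$
Since the input is constant, oversampling cannot improve this. A qualitative form of the obstruction holds for dense filters as well.

**Theorem 2.4 (Definite moment matrices).** *Let $d=2$, and let $H$ be a second-order filter with $\det\Sigma>0$. There is a $c_H>0$ such that for every $\delta\in(0,1]$ and every constant input $y\in[1-c_H\delta^2,1]$, some initial states in $[-\delta,\delta]$ give an exploding solution.*

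The composed filter has a moment matrix of rank one, so it avoids this obstruction. Put $B_1=10$, and $B_k=100k$ for $k\ge2$.

**Theorem 2.5 (Composed filters).** *Let $d\ge1$ and $k\ge1$. Suppose that $|y_n|<1$ on $\Omega$ and that*
$$|y_n-y_{n-e}|\le\frac{(1-|y_n|)(1-|y_{n-e}|)}{4B_k}\qquad(e\in E,\ n-e\in\Omega).\tag{2.3}$$
*Then for all initial states in $[-1,1]$, the solution of (2.1) with $H=H_k^{\rm com}$ satisfies*
$$|v_n|\le\frac{B_k}{1-|y_n|}\qquad(n\in\Omega).$$
*Condition (2.3) holds for $y_n=f(n/\lambda)$, $\lambda>0$, if $f\in C^2(\mathbb R^d)$, $\|f\|_\infty\le\mu<1$, $\|(e\cdot\nabla)^2f\|_\infty\le K$ for all $e\in E$, and*
$$\lambda\ge6B_k\sqrt K\,(1-\mu)^{-3/2}.$$

If $f$ has its spectrum in $[-\frac12,\frac12]^d$, Bernstein's inequality allows $K=\pi^2\max_e\|e\|_1^2$. The exponent $3/2$ matches the oversampling used in [1] for filters of length of order $(1-\mu)^{-1/2}$.

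For the Floyd–Steinberg kernel, $H_1^{\rm com}=2\Pi-\Pi^2$ is a fixed filter with eleven taps, and Theorem 2.5 applies to it at every amplitude below one. The bound at a pixel depends only on the gray level of that pixel.

## 3 Instability of Directional Filters

The argument has three parts. We first construct a parabolic trajectory on which a striped perturbation can grow without changing any bit. We then choose the period of the stripes so that the feedback satisfies a positivity estimate. Finally, we use this estimate to show that later bits cannot cancel the perturbation.

### 3.1 Problem setup and key concepts

We work in coordinates $(t,m)\in\mathbb Z^2$ in which $\Omega=\{t\ge0\}$. For Theorem 2.4, complete $t=\ell(n)$ to integer coordinates.

For Theorem 2.3, let $\Gamma$ be the lattice generated by $E$. The recursion on $\Gamma$ does not involve any other sites. Since $\Gamma$ has rank at least two, there is a surjective homomorphism $(t,m):\Gamma\to\mathbb Z^2$ in which $t$ is a positive multiple of $\ell$. We consider solutions on $\Gamma$ that depend only on $(t,m)$. They obey the directional scheme for the images $(t_e,m_e)$ of the vectors $e$. These images generate $\mathbb Z^2$, and $t_e\ge1$.

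All sequences will be $p$-periodic in $m$, for some $p\ge3$. Put $P=I-H$. Let $L$ be an integer that bounds the $t$-coordinates of the taps, and let $\kappa=\Sigma_{11}$, which is nonzero in both theorems. The moment conditions give
$$P1=0,\qquad Pt=0,\qquad Pt^2=\kappa.\tag{3.1}$$
The operator $P$ multiplies $e^{st+i\theta m}$ by its *symbol*
$$\widehat P(s,\theta)=1-\sum_uh_ue^{-st_u-i\theta m_u}.$$

**Definition 3.1.** A *growing mode* of rate $\sigma$ is a sequence $\psi(t,m)=e^{st+2\pi im/p}$ with $P\psi=0$ and $\sigma=\operatorname{Re}s>0$.

For $\beta>0$ and an integer $T$, let $\mathcal H$ be the Hilbert space of real sequences on $\mathbb Z\times\mathbb Z/p\mathbb Z$ with inner product
$$\langle f,g\rangle=\frac\beta p\sum_{t,m}e^{-2\beta(t-T)}f(t,m)\,g(t,m).$$
The choice of $T$ only rescales the norm. By Plancherel's theorem, $P$ acts on $\mathcal H$ as multiplication by its symbol on
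$$\mathcal S_\beta=\{(s,\theta):\operatorname{Re}s=\beta,\ \theta\in\tfrac{2\pi}{p}\mathbb Z\}.$$
If $|\widehat P|\ge c_0>0$ there, then $P$ has an inverse on $\mathcal H$ of norm at most $1/c_0$. This inverse need not be causal. Throughout, we write $x^-=\max(-x,0)$.

### 3.2 Trajectories for constant inputs

Let the input be $y=1-\varepsilon$. After decreasing $\delta$ by a factor of at most two, we may assume that $1/\delta$ is an integer.

**Lemma 3.2.** *Let $\psi$ be a growing mode of rate $\sigma$. Let $A$ be a positive integer with $4A\sigma L\ge1$ and $Ae^{-4A\sigma L}\le\frac14$, and suppose that*
$$0\le\varepsilon\le\frac{|\kappa|\,\delta^2}{16AL^2}.\tag{3.2}$$
*Put*
$$T=\frac{4AL}{\delta},\qquad X(t)=1+\frac{\delta t}{2L}-\frac{\varepsilon t^2}{\kappa},\qquad Z(t,m)=A\operatorname{Re}\psi(t-T,m).$$
*Then the initial states $v=X+Z-1$ on $-L\le t<0$ lie in $[-\delta,\delta]$. The solution that they generate satisfies $q=1$ and $v+1=X+Z\ge0$ for $0\le t\le T$.*

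*Proof.* For $|t|\le T$, assumption (3.2) gives $\varepsilon t^2/|\kappa|\le\delta|t|/(4L)$. Hence
$$|X(t)-1|\le\frac{3\delta|t|}{4L}\quad(|t|\le T),\qquad X(t)\ge1+\frac{\delta t}{4L}\quad(0\le t\le T).\tag{3.3}$$
We also have $|Z|\le Ae^{\sigma(t-T)}$. For $t\le0$ this is at most $\delta/4$, because $e^{-x/\delta}\le\delta e^{-x}$ for $x\ge1$. This proves the first claim.

The convex function $Ae^{\sigma(t-T)}$ is at most $1+\delta t/(4L)$ at $t=0$ and at $t=T$. Therefore $X+Z\ge0$ for $0\le t\le T$. By (3.1), $X+Z=H(X+Z-1)+y$. Induction on $t$ now shows that the argument of the sign function equals $X+Z$ up to time $T$. ∎

States with $t<-L$ are never used, and we set them to zero. Define the deviation from the parabola by
$$z=Z\quad(t\le T),\qquad z=v+1-X\quad(t>T).$$
The first formula is used for all $t\le T$, however negative. From (2.1) and (3.1),
$$Pz=(1-q)\mathbf 1_{t>T}\qquad\text{for all }t\in\mathbb Z.\tag{3.4}$$
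Let $0<\beta<\sigma$. Summing geometric series, and using $p\ge3$, we find
$$\|\mathbf 1_{t>T}\|\le1,\qquad A\sqrt{\frac{\beta}{4\sigma}}\le\|Z\mathbf 1_{t\le T}\|<\infty.\tag{3.5}$$
In particular, *if the solution does not explode, then $z\in\mathcal H$.*

*Proof of Theorem 2.4.* As $\theta\to0$, locally uniformly in $\zeta\in\mathbb C$,
$$2\theta^{-2}\widehat P(\theta\zeta,\theta)\longrightarrow\Sigma_{11}\zeta^2+2i\Sigma_{12}\zeta-\Sigma_{22}.$$
The limit has the zeros $(-i\Sigma_{12}\pm\sqrt{\det\Sigma})/\Sigma_{11}$, one of which has positive real part. By Hurwitz's theorem, there is a growing mode for some $p\ge3$. Fix this mode.

For each of the $p$ frequencies $\theta$, the symbol is a nonzero polynomial in $e^{-s}$. We can thus choose $\beta\in(0,\sigma)$ with $|\widehat P|\ge c_0>0$ on $\mathcal S_\beta$. If the solution of Lemma 3.2 does not explode, then (3.4) and (3.5) give
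$$A\sqrt{\beta/(4\sigma)}\le\|z\|\le2/c_0.$$
Choose an admissible $A$ for which this fails, and take $c_H=\min\{1,|\kappa|/(64AL^2)\}$. The extra factor $4$ accounts for the rounding of $\delta$. ∎

For the directional filter, $c_0$ will be of order $1/k$. The preceding argument then needs $A$ of order $k$, and hence $\varepsilon$ of order $k^{-2}$. This is still compatible with a square-root law. To prove Theorem 2.3, we must show that a fixed $A$ suffices.

### 3.3 Analysis of the feedback

From now on, $H=H_k^{\rm dir}$ and $M=I-\Pi$. We have $\kappa=(k+1)\sum_e w_et_e^2$, and we take $L=(k+1)\max_e t_e$. The letter $C$ denotes constants that depend only on $(E,w,\ell)$. Define
$$\bar t=\sum_ew_et_e,\qquad \nu=\frac1{\bar t}\sum_ew_em_e,\qquad \xi_e=m_e-\nu t_e.$$
The number $\xi_e$ is the offset of $e$ from the mean direction. We have $\sum_e w_e\xi_e=0$, and the vector $\xi=(\xi_e)_{e\in E}$ is nonzero.

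The idea is to choose the period so that each negative tap looks sideways by almost exactly a whole number of half-periods.

**Lemma 3.3.** *There are a nonzero $\chi\in\{0,1\}^E$, a number $a$, and even integers $p_k$ such that, as $k\to\infty$,*
$$\frac{(k+1)\xi_e}{p_k}\to\frac{\chi_e}{2}\pmod 1,\qquad \frac k2\Big(\frac{2\pi}{p_k}\Big)^2\sum_ew_e\xi_e^2\to a\in\Big[\frac b5,\frac b4\Big],$$
*where $b=2\sum_e w_e\chi_e$.*

*Proof.* The closure $\mathbb T$ of the line $\mathbb R\xi$ in $(\mathbb R/\mathbb Z)^E$ is a torus of positive dimension. It therefore contains an element $\chi/2$ of order two. By Kronecker's theorem, the integer multiples of $2\tau\xi$ are dense in $\mathbb T$ for all but countably many $\tau$. Choose such a $\tau$ with $a=2\pi^2\tau\sum_e w_e\xi_e^2\in[b/5,b/4]$.

Let $p'$ be an even integer nearest to $\sqrt{k/\tau}$. For each fixed integer $j$,
$$\frac{k+1}{p'+2j}=\frac{k+1}{p'}-2j\tau+o(1).$$
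Given a neighborhood of $\chi/2$, compactness provides an $N$ such that every translate in $\mathbb T$ of $\{-2j\tau\xi:|j|\le N\}$ meets this neighborhood. Apply this to the translate by $(k+1)\xi/p'$, and set $p_k=p'+2j$. Shrinking the neighborhood sufficiently slowly as $k$ grows proves the lemma. ∎

**Proposition 3.4.** *There are $0<\gamma<\zeta_0$ and $c_1>0$ such that the following hold for all large $k$, with $p=p_k$ and $\beta=\gamma/k$.*

*i) There is a growing mode, and its rate $\sigma_k$ satisfies $k\sigma_k\to\zeta_0$.*

*ii) $P$ is invertible on $\mathcal H$, with $\|P^{-1}\|\le k/c_1$ and $\|MP^{-1}\|\le1+2/c_1$.*

*iii) Every nonnegative $f\in\mathcal H$ satisfies $\langle f,MP^{-1}f\rangle\ge\frac1{20}\|f\|^2$.*

*Proof.* Write $\theta=2\pi j/p$ with $|j|\le p/2$, and $s=\zeta/k-i\nu\theta$ with $|\operatorname{Im}\zeta|\le\pi k$. Put $\Phi_e=t_e\zeta/k+i\theta\xi_e$. The symbols are then given by
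$$\widehat M=\sum_ew_e(1-e^{-\Phi_e}),\qquad k\widehat P=k\widehat M-\sum_ew_e\big(e^{-\Phi_e}-e^{-(k+1)\Phi_e}\big).$$
In particular, $|k\widehat P-k\widehat M|\le2$ when $\operatorname{Re}\zeta\ge0$. We will show that on a suitable line $\operatorname{Re}\zeta=\gamma$,
$$|k\widehat P|\ge c_1,\qquad \operatorname{Re}\frac{\widehat M}{\widehat P}\ge\frac49(-1)^j+\frac1{20}.\tag{3.6}$$

**Step 1: reduction to a compact set.** Let $0\le\operatorname{Re}\zeta\le1$. If $|k\widehat M|\ge10$, then $|k\widehat P|\ge8$ and $|\widehat M/\widehat P-1|\le\frac14$. So (3.6) holds at such points, for any $c_1\le8$.

Now suppose that $|k\widehat M|<10$. Put $\omega=\operatorname{Im}\zeta$ and
$$\phi_e=\operatorname{Im}\Phi_e=(\omega/k-\nu\theta)t_e+\theta m_e.$$
Then $\big|\sum_e w_e(1-e^{-i\phi_e})\big|\le C/k$. Taking real parts shows that every $\phi_e$ lies within $Ck^{-1/2}$ of $2\pi\mathbb Z$.

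Since the vectors $(t_e,m_e)$ generate $\mathbb Z^2$, the same is true of $\theta$ and of $\omega/k-\nu\theta$. Both $\theta$ and $\omega/k$ lie in $[-\pi,\pi]$. We conclude first that $\theta=O(k^{-1/2})$, and then that $\omega/k=O(k^{-1/2})$. Taking imaginary parts now gives
$$\bar t\,\omega/k+O(k^{-3/2})=\sum_ew_e\sin\phi_e=O(1/k).$$
Since $p$ is of order $\sqrt k$, it remains only to consider $|j|,|\omega|\le C_0$, where $C_0$ is independent of $k$ and $\gamma$.

**Step 2: the limiting symbols.** Fix $j$. By Taylor's formula and Lemma 3.3, locally uniformly in $\zeta$,
$$k\widehat M\to\mathcal M_j=\bar t\zeta+j^2a,\qquad k\widehat P\to\mathcal P_j=\mathcal M_j-b_j-R_j.$$
Here $b_j=0$ for even $j$, $b_j=b$ for odd $j$, and
$$R_j=\sum_ew_e(-1)^{j\chi_e}(1-e^{-t_e\zeta}).$$
For $\operatorname{Re}\zeta\ge0$ we have $|R_j|\le\bar t|\zeta|$, with strict inequality if $\operatorname{Re}\zeta>0$.

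On the real axis, $\mathcal P_1(0)=a-b<0$, while $\mathcal P_1(\zeta)\to+\infty$ as $\zeta\to+\infty$. Thus $\mathcal P_1$ has a zero $\zeta_0>0$, and Hurwitz's theorem gives i).

**Step 3: proof of (3.6).** Let $j\ne0$ and $\operatorname{Re}\zeta=0$. Put $a_j=j^2a-b_j$, which is nonzero, and $N=\mathcal M_j-b_j=a_j+\bar t\zeta$. Then
$$|N-\mathcal P_j|^2=|R_j|^2\le|N|^2-a_j^2,\qquad\text{so}\qquad 2\operatorname{Re}\big(N\overline{\mathcal P_j}\big)\ge|\mathcal P_j|^2+a_j^2.$$
Hence $\mathcal P_j\ne0$, and
$$\operatorname{Re}\frac{\mathcal M_j}{\mathcal P_j}\ge\frac12+\frac{a_j^2}{2|\mathcal P_j|^2}-\frac{b_j}{|\mathcal P_j|}\ge\frac12-\frac{b_j^2}{2a_j^2}.$$
For even $j$ the right-hand side is $\frac12$. For odd $j$, the choice $a\in[b/5,b/4]$ gives $|a_j|\ge\frac34b$, so the right-hand side is at least $-\frac7{18}$. In both cases it is at least $\frac49(-1)^j+\frac1{18}$.

For $j=0$ and $\operatorname{Re}\zeta>0$, we have $|\mathcal M_0-\mathcal P_0|<|\mathcal M_0|$. This gives $\mathcal P_0\ne0$ and $\operatorname{Re}(\mathcal M_0/\mathcal P_0)>\frac12$.

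By continuity, we can fix $0<\gamma<\min(1,\zeta_0)$ such that
$$\mathcal P_j\neq0,\qquad \operatorname{Re}\frac{\mathcal M_j}{\mathcal P_j}>\frac49(-1)^j+\frac1{20}\qquad(\operatorname{Re}\zeta=\gamma,\ \ |j|,|\omega|\le C_0).$$
Uniform convergence on this compact set proves (3.6) for large $k$.

**Step 4: the operator bounds.** The first inequality in (3.6), together with $|k\widehat P-k\widehat M|\le2$, gives ii). The half-period shift $(Jf)(t,m)=f(t,m+p/2)$ has the symbol $(-1)^j$. The second inequality in (3.6) therefore gives
$$\langle f,MP^{-1}f\rangle\ge\tfrac49\langle f,Jf\rangle+\tfrac1{20}\|f\|^2.$$
If $f\ge0$, then $\langle f,Jf\rangle\ge0$, which proves iii). ∎

We would like to apply iii) to the forcing $1-q$ in (3.4). However, the bit $q_n$ is not a monotone function of $v_n$. The next lemma removes this difficulty by a bounded correction of the state.

**Lemma 3.5.** *Suppose that the solution of Lemma 3.2 does not explode. There are sequences $D$ and $\rho$, with values in $[0,2]$ and vanishing for $t\le T$, such that*
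$$(1-q)\mathbf 1_{t>T}=\rho+MD,\qquad \big\langle\rho,\,M(v+1-D)\big\rangle\le0.$$

*Proof.* For $t>T$, define recursively
$$\alpha_n=(\Pi D)_n-(Hv)_n-y,\qquad \rho_n=\min\{2,\max\{0,\alpha_n\}\},\qquad D_n=(\Pi D)_n+1-q_n-\rho_n.$$
Assume inductively that $(\Pi D)_n\in[0,2]$. If $q_n=1$, then $\alpha_n\le(\Pi D)_n$, so $0\le\rho_n\le(\Pi D)_n$. If $q_n=-1$, then $(\Pi D)_n\le\rho_n\le2$. In both cases $D_n\in[0,2]$.

Put $x=v+1-D$. For $t>T$ we have $x_n=\rho_n-\alpha_n$. Thus $x_n>0$ forces $\rho_n=0$, and $x_n<0$ forces $\rho_n=2$. It follows that
$$\rho_n(Mx)_n=\rho_nx_n-\sum_ew_e\rho_nx_{n-e}\le-2x_n^-+2\sum_ew_ex_{n-e}^-.$$
Multiply by $e^{-2\beta(t-T)}$ and sum over the sites with $t>T$. The sums converge because the solution does not explode. The weight decreases in $t$, and $x^-=0$ for $0\le t\le T$, where $T\ge L$. Hence the total is nonpositive. ∎

### 3.4 Instability for constant inputs

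*Proof of Theorem 2.3.* By (2.2), Theorem 2.4 applies to each fixed $k$ in the coordinates $(t,m)$. It therefore suffices to treat large $k$. Take $p$, $\beta$ and the growing mode from Proposition 3.4. Since $\sigma_kL\ge\zeta_0/2$, every integer $A$ above a threshold independent of $k$ is admissible in Lemma 3.2.

Assume (3.2), and suppose that the solution does not explode. Take $D$ and $\rho$ from Lemma 3.5, and put $\tilde z=z-D\in\mathcal H$. By (3.4),
$$P\tilde z=\rho+\eta,\qquad \eta_n=\big((M-P)D\big)_n=\frac1k\sum_ew_e\big(D_{n-e}-D_{n-(k+1)e}\big).$$
The sequence $\eta$ vanishes for $t\le T$ and is bounded by $2/k$. Hence $\|\eta\|\le2/k$.

For $t\ge0$ we have $v+1-D=X+\tilde z$. Lemma 3.5 thus gives
$$0\ge\langle\rho,MP^{-1}\rho\rangle+\langle\rho,MP^{-1}\eta\rangle+\langle\rho,MX\rangle.\tag{3.7}$$
By (3.2), we have $2\varepsilon T/\kappa\le\delta/(2L)$ and $\varepsilon/\kappa\le k^{-2}$. So for $t>T$,
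$$(MX)(t)\ge\frac{\delta\bar t}{2L}-\frac{2\varepsilon\bar t\,t}{\kappa}\ge-\frac{2\bar t\,(t-T)}{k^2}.$$
Since $\beta=\gamma/k$, this implies $\|(MX)^-\mathbf 1_{t>T}\|\le C/k$.

Insert these estimates into (3.7) and use Proposition 3.4. We obtain $\frac1{20}\|\rho\|^2\le\frac Ck\|\rho\|$, and therefore
$$\|\tilde z\|\le\frac{k}{c_1}\big(\|\rho\|+\|\eta\|\big)\le C.$$
This constant does not depend on $A$, $k$, $\delta$ or $\varepsilon$.

On the other hand, $\tilde z=Z$ for $t\le T$, and $k\sigma_k\le2\zeta_0$. By (3.5),
$$\|\tilde z\|\ge A\sqrt{\gamma/(8\zeta_0)}.$$
Fix $A$ so large that the two bounds contradict each other. The solution then explodes whenever (3.2) holds. Finally, $\kappa/L^2$ is a fixed positive multiple of $1/(k+1)$, so (3.2) follows from $\varepsilon\le c\delta^2/k$ for a suitable $c>0$. ∎

In practice the scheme runs on a rectangle, with zero states outside it. The initial states used above can be produced there by a textured part of the image.

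**Corollary 3.6.** *Let $d=2$, and let $E$ be as in Theorem 2.3. There are $c'>0$ and $k_0$ such that the following holds for $k\ge k_0$, $1-c'/k\le\mu<1$ and $R>0$. There are a rectangle and an input on it, bounded by $\mu$ and equal to $\mu$ where $\ell\ge0$, for which the directional scheme with zero states outside the rectangle satisfies $|v_n|\le\frac12$ where $\ell<0$, but $\|v\|_\infty>R$.*

*Proof.* Use the preceding construction with $\delta=\frac1{16}$ and $\varepsilon=1-\mu$. Put $v^*=X+Z-1$. By (3.3) and the bound on $Z$, we have $|v^*|\le\frac18$ for $-2L\le t<0$. Choose $n^*\in\Gamma\cap\Omega$ at which the exploding solution exceeds $R$ in modulus. Let $\mathcal D$ be the finite set of sites with $t\ge-2L$ that are obtained from $n^*$ by subtracting any number of elements of $E$. Take a rectangle that contains $\mathcal D$.

At any site, we can produce a prescribed value $v_n\in(-1,1)$ as long as
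$$\varepsilon\le|v_n-(Hv)_n|\le2-\varepsilon.\tag{3.8}$$
To do so, take $y_n=v_n-(Hv)_n+\operatorname{sign}((Hv)_n-v_n)$, which lies in $[-\mu,\mu]$.

Prescribe $v=v^*$ on the layer $\mathcal D\cap\{-L\le t<0\}$. At the other sites of the rectangle with $\ell<0$, prescribe whichever of $\frac14$ and $\frac12$ is farther from $(Hv)_n$. For large $k$, the upper bound in (3.8) holds at all these sites, and the lower bound holds off the layer.

On the layer, $v-Hv=-\varepsilon-H(v-v^*)$. At the sites of $\mathcal D$ before the layer, $v-v^*\in[\frac18,\frac58]$. With $w_{\min}=\min_e w_e$, there are three cases.

- If no tap reaches these sites, then $v-Hv=-\varepsilon$.
- If only negative taps reach them, then $v-Hv\ge w_{\min}/(8k)-\varepsilon$.
- If a positive tap reaches them, then $v-Hv\le-w_{\min}/8+5/(8k)$.

Thus (3.8) holds for large $k_0$ and small $c'$. The value at $n^*$ depends only on the layer and on the inputs in $\mathcal D\cap\Omega$, so it agrees with the exploding solution. ∎

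## 4 Stability of Composed Filters

One step of the composed scheme consists of averaging the neighboring states and then applying the one-dimensional scheme. We construct a convex function that the second operation decreases whenever its value is large. Convexity then takes care of the averaging.

### 4.1 Reduction to a one-dimensional step

Let $H=H_k^{\rm com}$. Attach to each site the vector
$$V=(v,s_0,\dots,s_{k-1}),\qquad s_i=\Pi^i(I-\Pi)v.$$
Write $\bar V=\Pi V=(\bar v,\bar s_0,\dots,\bar s_{k-1})$ and $\bar m=\frac1k\sum_i\bar s_i$. Telescoping gives $Hv=\bar v+\bar m$. Hence (2.1) takes the form $V_n=F_{y_n}(\bar V_n)$, where $F_y$ is defined by
$$q=\operatorname{sign}(\bar v+\bar m+y),\qquad s_0=\bar m+y-q,\qquad s_i=\bar s_{i-1}\ \ (i\ge1),\qquad v=\bar v+s_0.\tag{4.1}$$

**Definition 4.1.** Put $g_i=1-i/k$ and $G=\sum_{i<k}g_i=(k+1)/2$. With
$$Q=\frac12\sum_{i<k}g_is_i^2,\qquad r=\sum_{i<k}g_is_i,$$
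the *energy* at level $y\in[-1,1]$ is
$$\mathcal E_y(V)=Q+y\Big(\frac r2-v\Big)+\Big|v-\frac r4\Big|.$$

The energy is convex in $V$ and affine in $y$. The Cauchy–Schwarz inequality gives $r^2\le2GQ$, so
$$\mathcal E_y(V)\ge\frac{r^2}{2G}-\frac34|r|+(1-|y|)|v|.$$
Since $\frac54|r|-\frac{r^2}{2G}\le\frac{25}{32}G\le k$, we obtain
$$(1-|y|)\Big(|v|+\frac{|r|}{2}\Big)\le\mathcal E_y(V)+k.\tag{4.2}$$

### 4.2 Analysis for a constant input

**Proposition 4.2.** *For all $|y|\le1$ and $\bar V\in\mathbb R^{k+1}$,*
$$\mathcal E_y\big(F_y(\bar V)\big)\le\max\Big\{B_k-k,\ \ \mathcal E_y(\bar V)-\frac{1-|y|}{4}\Big\}.$$

*Proof.* Let $V=F_y(\bar V)$. The only property of the quantizer that we use is $qv\ge-1$. This property, the linear relations in (4.1) and the energy are unchanged when $\bar V,V,y,q$ all change sign. We may therefore assume that $q=1$ and $v\ge-1$.

Put $\varepsilon=1-y\in[0,2]$ and $\phi=v-r/4$, and define $\varsigma\ge0$ by $\varsigma^2=\frac1k\sum_i(\bar s_i-\bar m)^2$. Bars denote quantities evaluated at $\bar V$. Since $g_i-g_{i+1}=1/k$ and $\bar m=s_0+\varepsilon$,
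$$r-\bar r=-\varepsilon,\qquad \phi-\bar\phi=s_0+\frac\varepsilon4,\qquad Q-\bar Q=\frac{s_0^2}{2}-\frac1{2k}\sum_i\bar s_i^2=-\varepsilon s_0-\frac{\varepsilon^2}{2}-\frac{\varsigma^2}{2}.$$
Using $|\phi|=\phi+2\phi^-$, we find
$$\mathcal E_y(V)-\mathcal E_y(\bar V)=-\frac\varepsilon4-\frac{\varsigma^2}{2}+2(\phi^--\bar\phi^-).\tag{4.3}$$

**Case 1: $\phi\ge0$ or $s_0\ge0$.** Then $\phi^-\le\bar\phi^-$. The claim follows from (4.3), because $\varepsilon\ge1-|y|$.

**Case 2: $\phi<0$ and $s_0<0$.** Now $r>4v\ge-4$ and $\phi^--\bar\phi^-\le|s_0|$. Moreover,
$$\bar r=G\bar m+\sum_i\Big(g_i-\frac12\Big)(\bar s_i-\bar m)\le G(\bar m+\varsigma).$$
Thus $-4<G(s_0+\varsigma)+(G-1)\varepsilon$, which implies $|s_0|<\varsigma+4$. If $\varsigma\ge7$, then $2(\varsigma+4)<\varsigma^2/2$, and (4.3) again gives the claim.

If $\varsigma<7$, then $|s_0|<11$ and $|\bar m|<11$, so $\frac1k\sum_i\bar s_i^2\le170$. It follows that
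$$2Q\le121+170(k-1)\le170k,\qquad |r|\le\sqrt{2GQ}\le14k.$$
Therefore
$$\mathcal E_y(V)=Q+\Big(\frac y2+\frac14\Big)r-(1+y)v\le85k+\frac34\cdot14k+2\le99k.$$
This settles $k\ge2$. For $k=1$ we have $r=s_0\in(-4,0)$, and the energy is at most
$$\frac{r^2}{2}+\Big(\frac y2+\frac14\Big)r+1+y.$$
This convex function of $r$ has the endpoint values $8-y$ and $1+y$. Both are at most $9=B_1-1$. ∎

### 4.3 Stability for smooth and bandlimited images

*Proof of Theorem 2.5.* Put $\varepsilon_n=1-|y_n|$. We show by induction on $\ell(n)$ that
$$\mathcal E_{y_n}(V_n)\le B_k-k\qquad(n\in\Omega).\tag{4.4}$$
By (4.2), this gives the asserted bound on $v_n$.

Fix $n\in\Omega$ and $e\in E$. If $n-e\notin\Omega$, then $|v|\le1$ and $|s_i|\le2$ at $n-e$. Hence
$$\mathcal E_{y_n}(V_{n-e})\le2G+\tfrac32G+2\le B_k-k.$$
If $n-e\in\Omega$, then the induction hypothesis, (4.2) and (2.3) give
$$\mathcal E_{y_n}(V_{n-e})\le B_k-k+|y_n-y_{n-e}|\,\frac{B_k}{\varepsilon_{n-e}}\le B_k-k+\frac{\varepsilon_n}{4}.$$
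By convexity, $\mathcal E_{y_n}(\bar V_n)\le B_k-k+\varepsilon_n/4$. Proposition 4.2 now yields (4.4).

It remains to verify (2.3) for samples of $f$. The functions $1\pm f$ are nonnegative, and their second derivatives along $e$ are bounded by $K$. Taylor's formula therefore gives
$$|e\cdot\nabla f|\le\sqrt{2K(1-|f|)}.$$
Let $\varepsilon=\min(\varepsilon_n,\varepsilon_{n-e})\ge1-\mu$. Expanding $f$ at the sample where this minimum is attained, we get
$$|y_n-y_{n-e}|\le\frac{\sqrt{2K\varepsilon}}{\lambda}+\frac{K}{2\lambda^2}\le\frac{\sqrt2\,\varepsilon^2}{6B_k}+\frac{\varepsilon^3}{72B_k^2}\le\frac{\varepsilon^2}{4B_k}.$$
This implies (2.3). ∎

**Remark 4.3.** The same induction applies on a rectangle, if one runs $V_n=F_{y_n}((\Pi V)_n)$ with $V=0$ outside it. For $k=1$, this amounts to diffusing two arrays with the same kernel:
$$q=\operatorname{sign}(\Pi v+\Pi s+y),\qquad s=\Pi s+y-q,\qquad v=\Pi v+s.$$

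**Remark 4.4.** Stability yields second-order accuracy in the usual way. On $\Omega$ we have $y-q=(I-\Pi)^2U$, where $U=\sum_{i<k}g_i\Pi^iv$. Suppose that the hypotheses of Theorem 2.5 hold, with $\|y\|_\infty\le\mu<1$. Let $\varphi\in C_c^2(\mathbb R^d)$ and $\lambda\ge1$, and let $x$ be a point such that $\varphi(x-n/\lambda)=0$ for $n\notin\Omega$. Two summations by parts give
$$\Big|\lambda^{-d}\sum_{n\in\Omega}(y_n-q_n)\,\varphi\Big(x-\frac n\lambda\Big)\Big|\le C(\varphi,E)\,\frac{GB_k}{(1-\mu)\,\lambda^2}.$$

## 5 Conclusions and Future Work

The directional and the composed filter extend the same one-dimensional filter and share the same $\ell^1$ guarantee. Beyond that guarantee they behave very differently. With two or more independent directions, the directional filter needs length of order $(1-\mu)^{-1}$ even for constant inputs. The composed filter works with $k=1$ at every amplitude below one, for slowly varying inputs.

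Several questions remain. The constant in Theorem 2.3 comes from a compactness argument, and we do not know how close it can be to the value $2$ of the $\ell^1$ criterion. Our exploding solutions need either specially chosen initial states or a textured part of the image. We have not decided what happens for an entirely constant image on a rectangle with zero boundary states. Finally, Theorem 2.5 does not cover images with edges. Extending it to piecewise smooth images, and assessing the visual quality of the composed scheme, are natural next steps.
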